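# Four Settings of the Sensor Feedback Amplifiers Give Every Decay Rate for Smoothly Graded Magnetizable Piezoelectric Beams with Distinct Wave Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A magnetizable piezoelectric beam can be damped by feeding back its tip velocity and tip current through two positive amplifiers. If the amplifiers are constant and the piezoelectric coupling is nonzero at the tip, the decay rate has a finite ceiling. We show that switching removes this ceiling, with amplifier sizes that do not depend on the desired rate. The material parameters may be absolutely continuous functions of position, provided that the two wave speeds are distinct at every point. For each such beam there are four positive amplifier settings such that every exponential rate is achieved by switching periodically among them. One nonperiodic schedule gives decay faster than every exponential. The schedules do not depend on the initial data, and the feedback is collocated, memoryless and dissipative. The result holds, with $n+2$ settings, for $n$ coupled waves under the same hypotheses. It can fail if the coefficients have a single jump. The proof does not estimate the period, the switching frequency, or the constant in front of the exponential.

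## I. Introduction

Piezoelectric ceramics turn strain into charge and voltage into force, so one element can both sense and damp a vibration [1]. In tapered and functionally graded elements, the material parameters change along the length. Waves are then reflected throughout the interior, and a damper at the tip acts only on the part that reaches it.

Take a beam of length $L$ that is clamped at $x=0$. Let $v(x,t)$ be its longitudinal displacement, let $p(x,t)$ be the accumulated charge, and put $u=(v,p)^\top$. The fully dynamic model of [2], with position-dependent parameters and feedback of the tip velocity and tip current, is

$$
\begin{gathered}
Mu_{tt}=(Au_x)_x,\qquad
M=\begin{bmatrix}\rho&0\\0&\mu\end{bmatrix},\quad
A=\begin{bmatrix}\alpha&-\gamma\beta\\-\gamma\beta&\beta\end{bmatrix},\\
u(0,t)=0,\qquad
(Au_x)(L,t)=-\begin{bmatrix}\xi_1&0\\0&\xi_2\end{bmatrix}u_t(L,t).
\end{gathered}\tag{1}
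$$

Here $\rho,\mu,\alpha,\beta>0$ are the density, permeability, stiffness and impermittivity, $\gamma$ is the piezoelectric coefficient, and $\alpha_1:=\alpha-\gamma^2\beta>0$. The gains $\xi_1,\xi_2>0$ are the sensor feedback amplifiers. The energy is

$$
E(t)=\frac12\int_0^L\left(Mu_t\cdot u_t+Au_x\cdot u_x\right)dx .
$$

We say that the rate $\sigma$ is *achieved* if $E(t)\le Ke^{-2\sigma t}E(0)$ for all solutions and some constant $K$.

For constant parameters, voltage feedback alone fails to give exponential stability for almost all materials [2], while two feedbacks always give it [3]. Özer, Aydın and Emran made the latter result quantitative.

**Theorem 1** [4, Theorems 2 and 3]. *Let the parameters be constant, and put $\eta=\max\{\sqrt{\rho/\alpha_1},\sqrt{\mu/\beta}\}+\sqrt{\mu\gamma^2/\alpha_1}$. For constant $\xi_1,\xi_2$ in two explicit intervals, $E(t)\le 3e^{-t/(4\eta L)}E(0)$.*

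They note that better rates may be possible and that the sensors limit the amplification range. They also propose multilayer beams and general hyperbolic systems with several dampers for further study. The underlying question is how fast such a system can be stabilized by positive amplifiers of limited size.

The objective of this paper is to show that there is no limit once the amplifiers may depend on time. Suppose that the parameters are absolutely continuous and that the two wave speeds are distinct at every point. The second condition is automatic if $\gamma$ has no zeros. We use

$$
\xi_1(t)=\rho(L)\,k(t),\qquad \xi_2(t)=\mu(L)\,k(t).\tag{2}
$$

The scalar $k(t)$ takes four values: the two wave speeds at the tip, one small value and one large value. These depend only on the beam. Theorem 2 shows that every rate is achieved by a periodic $k$ with these values. Theorem 3 shows that constant amplifiers cannot do this when $\gamma(L)\ne0$, and that continuity of the parameters cannot be dropped.

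Earlier results on arbitrarily fast decay use stronger means. The Gramian feedback of [5] and the backstepping feedback of [6] need the state on the whole interval. The damping of [7] is distributed and approaches a singular profile. For a variable-coefficient string with a constant tip damper, the rate is studied in [8], [9]. The closest result is due to Ghisi, Gobbino and Haraux [10]. They obtain every exponential rate, and superexponential decay, with a pulsating damping that acts on the whole domain. Its size must grow with the rate [10, Proposition 2.7]. Here the damping acts at one point and stays in a fixed range.

Stabilization by time-varying memoryless gains is the subject of Brockett's problem [11]. Switching is also used in piezoelectric shunts [12] and in impedance matching [13]. We know of no earlier result giving every rate for general inhomogeneous waves with a bounded positive boundary gain.

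Our method uses the beam as the memory that the feedback lacks. A rapidly oscillating gain converts the wave at the tip into a high-frequency wave. The grading barely scatters this wave, so it travels as in a delay line. A correlated oscillation converts it back many round trips later. We use this effect to make a certain determinant vanish, and then to average neighboring Floquet exponents.

Three ingredients are borrowed. The compactness of the coupling between different speeds is in the spirit of [14]. The role of correlations between delayed values of a rapidly oscillating control is known from relaxation theory [15]. The averaging of exponents by products $U^mVU^m$ comes from Bochi and Viana [16] and Bochi and Morris [17].

## II. Wave Decomposition and Compactness Result

We treat the following system for $u(x,t)\in\mathbb R^n$, which contains (1):

$$
\begin{gathered}
Mu_{tt}=s_x-B^\top s,\qquad s=A(u_x+Bu),\\
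u(0,t)=0,\qquad s(L,t)=-\Xi(t)u_t(L,t).
\end{gathered}\tag{3}
$$

The amplifier matrix $\Xi(t)$ is always measurable, symmetric, bounded and uniformly positive definite. Unless stated otherwise, we assume:

**(H)** *$M(x)$ and $A(x)$ are symmetric, positive definite and absolutely continuous on $[0,L]$, and $B$ is bounded and measurable. The eigenvalues $c_j(x)^2$ of $M^{-1}A$ satisfy $0<c_1(x)<\dots<c_n(x)$ on $[0,L]$.*

Since $u(0,t)=0$, the stress $s$ determines $u$. We use the state $z=(u_t,s)$ in $\mathcal H=L^2(0,L;\mathbb R^{2n})$, with

$$
\|z\|^2=2E=\int_0^L\left(Mu_t\cdot u_t+A^{-1}s\cdot s\right)dx .
$$

Spaces are complexified when needed. The tip speeds and the round-trip times are

$$
\bar c_j=c_j(L),\qquad \tau_j=2\int_0^L\frac{dx}{c_j(x)},\qquad \tau_1>\dots>\tau_n .
$$

Let $C=\operatorname{diag}(c_j)$. The eigenvalues are simple, so there is an absolutely continuous matrix $X(x)$ with $X^\top MX=C^{-1}$ and $X^\top AX=C$. Define

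$$
\phi=\tfrac1{\sqrt2}\left(X^{-1}u_t+X^\top s\right),\qquad
\psi=\tfrac1{\sqrt2}\left(X^{-1}u_t-X^\top s\right),
$$

and let $N=X^{-1}(X'+BX)\in L^1(0,L)$. Substitution in (3) shows that $Z=(\phi,\psi)$ satisfies

$$
Z_x=\Lambda Z_t-\mathcal NZ,\qquad \psi(0,t)=-\phi(0,t),\tag{4}
$$

where

$$
\Lambda=\begin{bmatrix}C^{-1}&0\\0&-C^{-1}\end{bmatrix},\qquad
\mathcal N=\frac12\begin{bmatrix}N-N^\top&N+N^\top\\N+N^\top&N-N^\top\end{bmatrix}.
$$

The diagonal entries of $\mathcal N$ vanish. We first remove the feedback, and regard $w=\phi(L,\cdot)$ as the input and $y=\psi(L,\cdot)$ as the output.

**Lemma 1.** *Each $z_0\in\mathcal H$ and $w\in L^2(0,T;\mathbb R^n)$ determine a solution $z\in C([0,T];\mathcal H)$ and an output $y\in L^2(0,T;\mathbb R^n)$. The block operator in*

$$
\begin{bmatrix}z(T)\\y\end{bmatrix}=
\begin{bmatrix}S(T)&\mathcal B_T\\ \mathcal C_T&\Theta\end{bmatrix}
\begin{bmatrix}z_0\\w\end{bmatrix}\tag{5}
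$$

*is unitary.*

*Proof.* For classical solutions, integration by parts gives

$$
\frac{d}{dt}\|z\|^2=2\,s(L,t)\cdot u_t(L,t)=|w|^2-|y|^2.\tag{6}
$$

Let $\mathcal A$ be the operator of the problem with $w=0$. Its domain consists of the $H^1$ states with $u_t(0)=0$ and $\phi(L)=0$, and it is dissipative by (6). The equation $(I-\mathcal A)z=f$ is a system of $2n$ ordinary differential equations with $2n$ boundary conditions. It has at most one solution, and is therefore always solvable. Thus $\mathcal A$ generates a contraction semigroup $S(t)$ and has compact resolvent.

Data $z_0\in D(\mathcal A)$ and $w\in C_c^\infty(0,T)$ give classical solutions after lifting the boundary value. By (6) and density, (5) extends to an isometry. The reversal $(u_t,s)(t)\mapsto(u_t,-s)(T-t)$ maps solutions to solutions and exchanges input and output. Hence the isometry is onto. ∎

The operator $\Theta$ is causal and time invariant, and $\|\Theta\|\le1$. Define the pure delay $D$ by $(Dw)_j(t)=-w_j(t-\tau_j)$, where signals vanish before the initial time.

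**Lemma 2.** *The semigroup $S(t)$ is exponentially stable. The operator $\mathcal K:=\Theta-D$ is compact on $L^2(0,T)$ for every $T$. The operator $S(\tau_1)$ is compact.*

*Proof.* Let $(i\omega-\mathcal A)z=f$ with $\omega\in\mathbb R$. Then $|\psi(L)|^2=2\operatorname{Re}\langle f,z\rangle$. The matrix $i\omega\Lambda$ in (4) is skew-Hermitian. Gronwall's inequality, started at $x=L$, therefore gives

$$
\|z\|^2\le K\left(|\psi(L)|^2+\|f\|^2\right)
$$

with $K$ independent of $\omega$. Hence the resolvent exists and is bounded on $i\mathbb R$. For a contraction semigroup on a Hilbert space, this implies exponential stability [18].

Next, take the Laplace transform of (4) at $\lambda=1+i\omega$ and write $\hat Z=e^{\lambda\int_0^x\Lambda}\tilde Z$. Then $\tilde Z'=-\mathcal N_\lambda\tilde Z$, where

$$
(\mathcal N_\lambda)_{lm}=\mathcal N_{lm}\exp\Big(\lambda\int_0^x(\Lambda_{mm}-\Lambda_{ll})\Big).
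$$

These matrices have an integrable bound independent of $\omega$, and their diagonals vanish. For $l\ne m$, the continuous function $\Lambda_{mm}-\Lambda_{ll}$ has no zeros. By the Riemann–Lebesgue lemma and equicontinuity, $\mathcal J_\lambda(x)=\int_0^x\mathcal N_\lambda$ tends to $0$ uniformly in $x$ as $|\omega|\to\infty$. Consequently

$$
\tilde Z(L)-\tilde Z(0)=-\mathcal J_\lambda(L)\tilde Z(L)+\int_0^L\mathcal J_\lambda\tilde Z'\,dx=o(1)\,|\tilde Z(0)|.
$$

With the condition at $x=0$, this shows that the transfer function of $\Theta$ is $-\operatorname{diag}(e^{-\lambda\tau_j})+o(1)$. Thus $e^{-t}\mathcal Ke^{t}$ is a Fourier multiplier whose symbol is continuous and vanishes at infinity. Truncating the symbol approximates its compression to $L^2(0,T)$ in norm by Hilbert–Schmidt operators. So $\mathcal K$ is compact.

Finally, fix for the rest of the paper a time $T_0$ with

$$
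\|S(T_0)\|\le\tfrac14.\tag{7}
$$

At time $T_0$, unitarity gives $\mathcal C^*\mathcal C=I-S^*S$ and $\mathcal B\mathcal B^*=I-SS^*$. So $\mathcal C_{T_0}$ is left invertible and $\mathcal B_{T_0}$ is right invertible. The product $\mathcal C_{T_0}S(\tau_1)\mathcal B_{T_0}$ maps an input supported in $(0,T_0)$ to the output on $(T_0+\tau_1,2T_0+\tau_1)$. The delay $D$ contributes nothing on that interval. The product is therefore compact, and so is $S(\tau_1)$. ∎

We record a consequence. For $\delta<\tau_n$ we have $\Theta=\mathcal K$ on $L^2(0,\delta)$, and by compactness its norm there tends to $0$ with $\delta$. Let $G$ be any bounded causal operator on $L^2(0,T)$. Then

$$
I-G\mathcal K,\quad I-G\Theta,\quad I-\Theta G\quad\text{are invertible.}\tag{8}
$$

Indeed, on a fine partition of $(0,T)$ these operators are block triangular with invertible diagonal blocks.

We now close the loop. The boundary condition in (3) reads $w=R(t)y$, where

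$$
R=(I+X^\top\Xi X)^{-1}(I-X^\top\Xi X),\qquad X=X(L).\tag{9}
$$

The matrix $R$ is symmetric and $\sup_t\|R(t)\|<1$. The closed loop is thus well posed, and its solution operator is

$$
U(T)=S(T)+\mathcal B_T(I-R\Theta)^{-1}R\,\mathcal C_T.\tag{10}
$$

It is a contraction by (6), and it is strongly continuous in $T$.

From here through Section III we take $\Xi(t)=k(t)M(L)$, as in (2), and write $U_k$ for (10). Then

$$
R(t)=\operatorname{diag}\big(r_j(k(t))\big),\qquad r_j(k)=\frac{\bar c_j-k}{\bar c_j+k}.
$$

Since $y=Dw+\mathcal Kw+\mathcal C_Tz_0$, the feedback equation is equivalent to

$$
w=G_k(\mathcal Kw+\mathcal C_Tz_0),\qquad G_k:=(I-RD)^{-1}R.\tag{11}
$$

Explicitly,

$$
(G_kg)_j(t)=\sum_{0\le m\le t/\tau_j}(-1)^m\prod_{l=0}^m r_j\big(k(t-l\tau_j)\big)\;g_j(t-m\tau_j).\tag{12}
$$

**Lemma 3.** *Suppose that, for each $j$, $k=\bar c_j$ on an interval of length $\tau_j$ contained in $[\tau_1,T-\tau_1]$. Then $U_k(T)$ is compact.*

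*Proof.* By (11), $w=w^0+w^1$, where

$$
w^0=G_k\mathbf 1_{(0,\tau_1)}\mathcal C_Tz_0,\qquad
w^1=G_k\left(\mathbf 1_{(\tau_1,T)}\mathcal C_Tz_0+\mathcal Kw\right).
$$

On $(\tau_1,T)$, the signal $\mathcal C_Tz_0$ is a translate of $\mathcal C_{T-\tau_1}S(\tau_1)z_0$. So $z_0\mapsto w^1$ is compact by Lemma 2.

A progression with step $\tau_j$ from $(0,\tau_1)$ to $(T-\tau_1,T)$ meets the interval on which $r_j=0$. By (12), $w^0$ vanishes on $(T-\tau_1,T)$. Hence

$$
U_k(T)z_0=S(\tau_1)\left(S(T-\tau_1)z_0+\mathcal B_{T-\tau_1}w^0\right)+\mathcal B_Tw^1,
$$

and both terms depend compactly on $z_0$. ∎

Under periodic repetition of such a gain, only finitely many Floquet modes decay more slowly than a given rate. These modes come from interior reflection, and Lemma 3 does not say how slow they are. The next section removes them.

## III. Design of Switching Sensor Feedback Amplifiers

With $T_0$ as in (7), put $\vartheta=\max\{3/5,\,2^{-\tau_n/T_0}\}<1$. Fix any $k_\pm$ such that

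$$
0<k_-<\frac{1-\vartheta}{1+\vartheta}\,\bar c_1,\qquad
k_+>\frac{1+\vartheta}{1-\vartheta}\,\bar c_n.\tag{13}
$$

Then $r_j(k_-)\in(\vartheta,1)$ and $r_j(k_+)\in(-1,-\vartheta)$ for all $j$. The set of amplifier settings is

$$
\mathbb K=\{k_-,\bar c_1,\dots,\bar c_n,k_+\}.
$$

A *schedule* is a step function $k:[0,T]\to\mathbb K$ with finitely many steps. We call $U_k(T)$ a *propagator of duration $T$*. Concatenating schedules multiplies their propagators.

Let $\mathcal S$ be the closure, in the weak operator topology, of the set of all positive multiples of propagators. Multiplication is separately continuous in this topology, so $\mathcal S$ is closed under products. We allow positive multiples because $\mathcal S$ will be used only to detect the sign of a determinant.

The first lemma shows that random schedules can be imitated by deterministic ones. A *mixture* is a convex combination $G=\sum_i\theta_iG_{k^{(i)}}$, formed from finitely many schedules $k^{(i)}$ on the same interval $[0,T]$.

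**Lemma 4.** *Let $G$ be a mixture, and let $w$ be the solution of $w=G(\mathcal Kw+\mathcal C_Tz_0)$. Then the operator $V_G:z_0\mapsto S(T)z_0+\mathcal B_Tw$ belongs to $\mathcal S$.*

*Proof.* The solution exists and is unique by (8). Partition $[0,1)$ into intervals $J_i$ of lengths $\theta_i$. By Dirichlet's simultaneous approximation theorem, there is a sequence $\omega\to\infty$ along which $\operatorname{dist}(\omega\tau_j,\mathbb Z)\to0$ for all $j$. Define the schedule

$$
k_\omega(t)=k^{(i)}(t)\quad\text{when the fractional part of }\omega t\text{ lies in }J_i .
$$

Outside a set of times $t$ of measure $o(1)$, all the points $t-l\tau_j$ in (12) receive the same index $i$ as $t$. Also, the indicator of the set of times with index $i$ converges weak-$*$ to $\theta_i$. So each coefficient in (12) converges weak-$*$ to the corresponding coefficient of $G$. Thus the operators $G_{k_\omega}$ are uniformly bounded and converge weakly to $G$.

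Let $w_\omega$ solve (11) for $k_\omega$. This sequence is bounded, because $|r_j|<1$ on the finite set $\mathbb K$. If $w_\omega\rightharpoonup w'$ along a subsequence, then $\mathcal Kw_\omega\to\mathcal Kw'$ in norm. We may pass to the limit in (11), and uniqueness gives $w'=w$. Hence $U_{k_\omega}(T)z_0\rightharpoonup V_Gz_0$ for every $z_0$. ∎

For a constant real diagonal matrix $R$, consider the feedback $w=Ry+h$ with an external input $h$. Its state is $S_R(t)z_0+\mathcal B^R_th$, and its output for $h=0$ is $\mathcal C^R_tz_0$. Here the semigroup $S_R$ is given by (10), and

$$
\mathcal B_t^R=\mathcal B_t(I-R\Theta)^{-1},\qquad
\mathcal C_t^R=(I-\Theta R)^{-1}\mathcal C_t .
$$

By (8), these operators are defined for every diagonal $R$ and are real analytic in $R$. For a diagonal matrix $a(t)$ of real step functions on $[0,T_0]$, define

$$
\mathcal M_R(a)=\mathcal B^R_{T_0}\,a\,\mathcal C^R_{T_0}.\tag{14}
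$$

This operator records the output of a state, multiplies it by $a$, and plays it into a beam at rest.

**Lemma 5.** *There is a nonempty open set $\Omega$ of diagonal matrices such that $S_R(t)\in\mathcal S$ and $\mathcal M_R(a)\in\mathcal S$ for all $R\in\Omega$, all $t>0$ and all such $a$.*

*Proof. Step 1: the set $\Omega$.* The functions $1,r_1,\dots,r_n$ are linearly independent on $\mathbb K$. Indeed, a linear combination is a polynomial of degree at most $n$ divided by $\prod_j(\bar c_j+k)$. If it vanishes on $\mathbb K$, it vanishes identically. The poles $-\bar c_j$ are distinct, so all its coefficients are then zero.

Choose $q<1/2$ such that

$$
\vartheta_j:=q\big(r_j(k_-)-r_j(k_+)\big)>\vartheta\quad\text{for all }j .
$$

For a probability $\pi$ on $\mathbb K$, put $R_\pi=\operatorname{diag}(\int r_j\,d\pi)$. Consider the probabilities for which all weights are positive, $\pi(k_\pm)>q$, and $\|R_\pi\|<1/5$. They form an open subset of the affine space of signed measures of mass one. This subset contains points near $\frac12(\delta_{k_-}+\delta_{k_+})$, since

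$$
\tfrac12\left|r_j(k_-)+r_j(k_+)\right|<\tfrac12(1-\vartheta)\le\tfrac15 .
$$

By linear independence, its image $\Omega$ under $\pi\mapsto R_\pi$ is open.

Fix $R=R_\pi\in\Omega$. By (7) and (10), $\|S_R(T_0)\|\le\frac14+\frac{1/5}{1-1/5}=\frac12$. Since $S_R$ is a contraction semigroup,

$$
\|S_R(t)\|\le2\cdot2^{-t/T_0}.\tag{15}
$$

Put $\nu=q(\delta_{k_-}-\delta_{k_+})$. By linear independence, there are also signed measures $\nu_j$ on $\mathbb K$ and a number $\epsilon_0>0$ such that

$$
\begin{gathered}
|\nu|\le\pi,\qquad |\nu_j|\le\pi,\qquad \int d\nu=\int d\nu_j=0,\\
\int r_j\,d\nu=\vartheta_j,\qquad \int r_l\,d\nu_j=\epsilon_0\delta_{lj}.
\end{gathered}\tag{16}
$$

*Step 2: independent settings.* Partition $[0,T]$ into finitely many intervals, called cells, of length less than $\tau_n$. Give the cells independent settings with law $\pi$. A progression in (12) meets each cell at most once. Therefore

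$$
\mathbb E\,G_k=QR,\qquad Q:=(I-RD)^{-1}.
$$

For this mixture $V_G=S_R(T)$. Thus $S_R(T)\in\mathcal S$ by Lemma 4.

*Step 3: correlated settings.* Fix $j$, an integer $m\ge1$, and an interval $J\subset[0,T_0]$ of length less than $\tau_n$, with $T_0+m\tau_j\le T$. Choose a partition that contains the special cells $J,J+\tau_j,\dots,J+m\tau_j$. Give these cells the joint law

$$
\pi^{\otimes(m+1)}+\theta\,\nu_j\otimes\nu^{\otimes m},\qquad |\theta|\le1,
$$

which is a probability by (16). The other cells remain independent with law $\pi$.

Consider the contribution of the $\theta$-term to the expectation of one product in (12). It factors over the cells. By (16), it vanishes unless the product belongs to component $j$ and its progression meets every special cell. Suppose that it does, with $m'$ points before these cells and $m''$ points after them. The contribution is then $\theta\epsilon_0\vartheta_j^mR_{jj}^{m'+m''}$.

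Let $\Pi_j$ be the projection onto component $j$. Summing over $m'$ and $m''$ gives

$$
\mathbb E\,G_k=QR+\theta\epsilon_0\vartheta_j^m\,Q\,D^m\mathbf 1_J\Pi_j\,Q.\tag{17}
$$

*Step 4: long storage.* By Dirichlet's theorem, there are times $T'\to\infty$ and integers $m_j=m_j(T')$ with $0\le T'-m_j\tau_j\to0$ for all $j$. Let $T=T'+T_0$. Extend $a$ by zero and define

$$
(\Gamma f)_j(t)=(a_jf_j)(t-m_j\tau_j).
$$

Put $\zeta=\min_j\vartheta_j^{1/\tau_j}$. By the choice of $\vartheta$,

$$
2^{-1/T_0}<\zeta<1,\qquad \vartheta_j^{m_j}\ge\zeta^T.\tag{18}
$$

Write $a$ as a finite linear combination of terms $\mathbf 1_J\Pi_j$, and average the corresponding mixtures (17), with $m=m_j$ and suitable values of $\theta$. This shows that

$$
G=QR+\epsilon\,Q\Gamma Q,\qquad \epsilon=\epsilon_1\zeta^T,
$$

is a mixture, for some $\epsilon_1>0$ independent of $T$.

Let $w$ be as in Lemma 4, let $y$ be the output, and put $g=\mathcal Kw+\mathcal C_Tz_0=y-Dw$. Multiplying $w=Gg$ by $I-RD$ gives

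$$
w=Ry+h,\qquad h=\epsilon\,\Gamma Qg .
$$

For large $T'$ we have $h=0$ on $[0,T_0]$. On that interval $g=(I-DR)y$. Since $R$ commutes with $D$, it follows that $Qg=y=\mathcal C^R_{T_0}z_0$ there. The operator $\Gamma$ uses only the values on $[0,T_0]$. Consequently

$$
\epsilon^{-1}V_G=\epsilon^{-1}S_R(T)+\sum_jS_R(T'-m_j\tau_j)\,\mathcal B^R_{T_0}\,a_j\Pi_j\,\mathcal C^R_{T_0}.
$$

The left side lies in $\mathcal S$. The first term on the right tends to $0$ by (15) and (18). The sum converges strongly to $\mathcal M_R(a)$. ∎

Let $P$ be a bounded real projection of finite rank $d\ge1$, not necessarily orthogonal. Write $P=\sum_{i=1}^d\langle\cdot,e_i^*\rangle e_i$ with $\langle e_i,e_l^*\rangle=\delta_{il}$. Define

$$
F_P(V)=\det\big[\langle Ve_i,e_l^*\rangle\big]_{i,l}=\langle(\wedge^dV)e,e^*\rangle,
$$

where $e=e_1\wedge\dots\wedge e_d$ and $e^*=e_1^*\wedge\dots\wedge e_d^*$. The function $F_P$ is continuous in the weak operator topology, and $F_P(I)=1$.

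**Lemma 6.** *For every such $P$ there is a propagator $V$ with $F_P(V)=0$.*

*Proof.* It suffices to find an element of $\mathcal S$ at which $F_P<0$. By continuity and homogeneity, some schedule then has $F_P(U_k(T))<0$. The continuous function $t\mapsto F_P(U_k(t))$ starts at $1$, so it vanishes at some $t\in(0,T)$.

*Step 1: the free end.* We begin with $R=I$, which corresponds to $s(L,t)=0$. This boundary condition is used only for a computation. The operators $S_I(t)$ form a unitary group whose generator has compact resolvent.

Apply the unitarity of (5) to two solutions. The first has zero initial state and $w=y+h$. The second has initial state $z_0$ and $w=y$. We obtain

$$
\langle\mathcal B^I_{T_0}h,S_I(T_0)z_0\rangle=\langle h,\mathcal C^I_{T_0}z_0\rangle .
$$

Hence

$$
\mathcal M_I(I)=S_I(T_0)W,\qquad W:=(\mathcal C^I_{T_0})^*\mathcal C^I_{T_0}.
$$

The operator $\mathcal C_{T_0}=(I-\Theta)\mathcal C^I_{T_0}$ is bounded below. So $W$ is positive and invertible, and the same holds for $\wedge^dW$.

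By the Weierstrass theorem, the identity is a norm limit of polynomials in $\wedge^dW$ without constant term. Since $\langle e,e^*\rangle=1$, there is an $m\ge1$ with $F_P(W^m)\ne0$.

The group $S_I$ has an orthonormal basis of eigenvectors. Dirichlet's theorem therefore gives times $t_i\to\infty$ with $S_I(t_i)\to I$ strongly. Then $\big(S_I(t_i-T_0)\mathcal M_I(I)\big)^m\to W^m$ strongly. So, for some $t_*>0$, the function

$$
R\mapsto F_P\Big(\big(S_R(t_*)\mathcal M_R(I)\big)^m\Big)
$$

is nonzero at $R=I$. It is real analytic on the space of diagonal matrices. It is therefore nonzero at some $R\in\Omega$, which we now fix.

*Step 2: a change of sign.* By Lemma 5, the operator

$$
V(a)=S_R(t_*)\mathcal M_R(a)\big(S_R(t_*)\mathcal M_R(I)\big)^{m-1}
$$

belongs to $\mathcal S$ for every diagonal step function $a$. By (14), there are functions $f_j,g_j\in L^2(0,T_0;\mathbb R^d)$, independent of $a$, such that

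$$
\big[\langle V(a)e_i,e_l^*\rangle\big]_{i,l}=\sum_j\int_0^{T_0}a_j(t)\,f_j(t)g_j(t)^\top dt .
$$

These matrices form a linear space $\mathcal L$, which is closed because it has finite dimension. By Lebesgue's differentiation theorem, $f_j(t)g_j(t)^\top\in\mathcal L$ for almost every $t$. The integral formula shows that these matrices span $\mathcal L$. Thus $\mathcal L$ has a basis of rank-one matrices $L_i$.

The polynomial $\det\sum_ix_iL_i$ is affine in each variable separately. It vanishes at the origin, and by Step 1 it is not identically zero. Hence it is a nonconstant affine function on some line parallel to a coordinate axis. It takes negative values on that line, so $F_P(V(a))<0$ for some $a$. ∎

Let $U$ be a compact propagator of duration $T$. List its nonzero eigenvalues with algebraic multiplicity, so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. If the list is finite, continue it with zeros. Put

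$$
\chi_i(U)=\frac1T\log|\lambda_i|\in[-\infty,0],\qquad
\Sigma_d(U)=\chi_1+\dots+\chi_d,\qquad \Sigma_0=0 .
$$

Then $\chi_i\to-\infty$. The nonzero eigenvalues of $\wedge^dU$, with multiplicity, are the nonzero products $\lambda_{i_1}\cdots\lambda_{i_d}$ with $i_1<\dots<i_d$. In particular, $e^{T\Sigma_d}$ is the spectral radius of $\wedge^dU$.

**Lemma 7.** *Let $U$ be a compact propagator with $\chi_d>-\infty$ and $\chi_{d+1}\le\chi_d-\kappa$, where $\kappa>0$. Then there are compact propagators $U_m$ such that*

$$
\limsup_{m\to\infty}\Sigma_i(U_m)\le\Sigma_i(U)\ \text{ for every }i,\qquad
\limsup_{m\to\infty}\Sigma_d(U_m)\le\Sigma_d(U)-\frac\kappa2 .
$$

*Proof.* Let $P$ be the Riesz projection of $U$ for $\lambda_1,\dots,\lambda_d$. It is real, since this set of eigenvalues is closed under conjugation. Take $V$ from Lemma 6, with duration $T_V$, and put $U_m=U^mVU^m$. This is a compact propagator of duration $2mT+T_V$. Since $\|\wedge^iU_m\|\le\|(\wedge^iU)^m\|^2$, Gelfand's formula gives the first claim.

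The number $\lambda=\lambda_1\cdots\lambda_d$ is a simple eigenvalue of $\wedge^dU$, with spectral projection $\Pi=\wedge^dP$. Thus

$$
(\wedge^dU)^m=\lambda^m\Pi+Y^m,
$$

where $Y$ has spectral radius at most $|\lambda|e^{-\kappa T}$. Moreover, $\Pi(\wedge^dV)\Pi=F_P(V)\Pi=0$. Every remaining term in $\wedge^dU_m$ contains a factor $Y^m$. Hence

$$
\limsup_{m\to\infty}\frac1m\log\|\wedge^dU_m\|\le2\log|\lambda|-\kappa T .
$$

Division by $2T$ gives the second claim. ∎

We can now prove the main result.

**Theorem 2.** *Assume (H), let $k_\pm$ satisfy (13), and consider (3) with $\Xi(t)=k(t)M(L)$.*

*(i) For every $\sigma>0$ there are $T>0$ and a $T$-periodic gain $k$, with values in $\mathbb K$ and finitely many switches per period, such that every finite-energy solution satisfies*

$$
E(t)\le e^{-2\sigma(t-T)}E(0),\qquad t\ge0.\tag{19}
$$

*(ii) For every $\sigma>0$, (19) also holds for some $T$ and some $T$-periodic $C^\infty$ gain with values in $[k_-,k_+]$.*

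*(iii) There is one gain $k:[0,\infty)\to\mathbb K$, with finitely many switches on bounded intervals, such that*

$$
\lim_{t\to\infty}\frac1t\log\|U_k(t)\|=-\infty .
$$

*Proof.* (i) We claim that some compact propagator has $\chi_1<-\sigma$. Suppose not. For each compact propagator define

$$
x_i=\max\{\chi_i+\sigma+1,\,0\},\qquad
\Phi_d=x_1+\dots+x_d=\max_{0\le i\le d}\{\Sigma_i+i(\sigma+1)\}.
$$

The $x_i$ are nonincreasing, only finitely many are nonzero, and by assumption $x_1\ge1$.

Compact propagators exist by Lemma 3. We can therefore fix an integer $d_0\ge1$ for which the class

$$
\mathcal U=\Big\{U\text{ a compact propagator}:\ \Phi_{d_0+1}(U)<\tfrac12(d_0+1)\Big\}
$$

is nonempty. Put $\kappa=1/(2d_0)$. Choose $U\in\mathcal U$ at which the nonnegative quantity $\Psi=\Phi_1+\dots+\Phi_{d_0}$ is within $\kappa/4$ of its infimum over $\mathcal U$.

For this $U$ we have $x_1\ge1$ and $x_{d_0+1}<1/2$. So $x_d-x_{d+1}\ge\kappa$ for some $d\le d_0$. It follows that

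$$
\chi_d>-\infty,\qquad \chi_{d+1}\le\chi_d-\kappa,\qquad \Phi_{d-1}(U)\le\Phi_d(U)-\kappa .
$$

Take $U_m$ from Lemma 7. The formula for $\Phi_i$ as a maximum gives

$$
\limsup_m\Phi_i(U_m)\le\Phi_i(U)\ \text{ for all }i,\qquad
\limsup_m\Phi_d(U_m)\le\Phi_d(U)-\frac\kappa2 .
$$

For large $m$ we thus have $U_m\in\mathcal U$ and $\Psi(U_m)<\Psi(U)-\kappa/4$. This contradicts the choice of $U$ and proves the claim.

By Gelfand's formula, some power of a propagator with $\chi_1<-\sigma$ has norm at most $e^{-\sigma T}$, where $T$ is the duration of that power. Repeat its schedule periodically. The energy is nonincreasing, so (19) follows.

(ii) Choose a smooth gain with values in $[k_-,k_+]$ that satisfies Lemma 3 and equals $\bar c_1$ near both ends of its interval. Let $U_c$ be its compact solution operator and $T_c$ its duration. By (i), applied with rate $\sigma+1$ over many periods, there is a propagator $V$ with

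$$
\|VU_c\|<e^{-\sigma(T_V+T_c)}.
$$

Approximate the schedule of $V$ almost everywhere by smooth gains with values in $[k_-,k_+]$ that equal $\bar c_1$ near both ends. By the Neumann series in (10), their solution operators $V_i$ converge strongly to $V$. Since $U_c$ is compact, $V_iU_c\to VU_c$ in norm. For large $i$, periodic repetition of the gain of $V_iU_c$ gives (19).

(iii) Choose propagators $U^{(i)}$ of durations $T_i$ with $\|U^{(i)}\|\le e^{-iT_i}$. In stage $i$, repeat the $i$-th schedule $m_i$ times. Choose $m_i$ so that $m_iT_i$ exceeds both $T_{i+1}$ and the time elapsed before stage $i$.

Suppose that $t$ lies in stage $i+1$, after $l$ complete repetitions. Then $t\le3m_iT_i+lT_{i+1}$, and

$$
\log\|U_k(t)\|\le-i\,(m_iT_i+lT_{i+1})\le-\frac{it}{3}.
$$

This proves (iii). ∎

## IV. Examples and Limits of the Design

The feedback $k(t)M(L)$ is diagonal whenever $M(L)$ is, and then each actuator uses only its own sensor. Theorem 2 covers the following models when their coefficients satisfy (H).

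- **The beam (1).** Here $n=2$ and $B=0$, so $\mathbb K$ has four elements. Wherever $\gamma\neq0$, the symmetric matrix $M^{-1/2}AM^{-1/2}$ has a nonzero off-diagonal entry, so the speeds are distinct.
- **Inhomogeneous strings and Timoshenko beams.** For a string, $n=1$ and three settings suffice. For a Timoshenko beam, $M$ and $A$ are diagonal and $B=\left[\begin{smallmatrix}0&-1\\0&0\end{smallmatrix}\right]$.
- **Longitudinal motion of shear-coupled layers.** Consider $Mu_{tt}=(Au_x)_x-Hu$, where $H(x)$ is bounded, symmetric and nonnegative. The Riccati equation $-Y'=H-YA^{-1}Y$, $Y(L)=0$, of linear-quadratic control has a symmetric solution on all of $[0,L]$. Take $B=A^{-1}Y$. Then $s_x-B^\top s=(Au_x)_x-Hu$ and $s(L)=(Au_x)(L)$, and the two energies agree. So this model has the form (3).

The limits of the design come from high frequencies. We use the following comparison.

**Lemma 8.** *Assume (H). Let $\Xi(t)$ achieve the rate $\sigma$, and let $R(t)$ be given by (9). Consider the difference equation*

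$$
y_j(t)=-w_j(t-\tau_j),\qquad w(t)=R(t)y(t),\qquad t>0,\tag{20}
$$

*with $w$ prescribed in $L^2(-\tau_1,0;\mathbb C^n)$. Every solution satisfies $\|y\|_{L^2(t,t+1)}=O(e^{-\sigma t})$.*

*Proof.* Let $h$ be the prescribed function, extended by zero, and set $R=0$ on $(-\tau_1,0)$. On $L^2(-\tau_1,T)$ we then have $y=D(I-RD)^{-1}h$.

Start the beam from rest at time $-\tau_1$ under the feedback $w=Ry+e^{i\omega t}h$. Its output is $e^{i\omega t}y^\omega$, where

$$
y^\omega=\Theta_\omega(I-R\Theta_\omega)^{-1}h,\qquad \Theta_\omega=e^{-i\omega t}\Theta e^{i\omega t}.
$$

Let $\omega\to\infty$ with $e^{i\omega\tau_j}\to1$ for all $j$. Since $\mathcal K$ is compact, $\Theta_\omega\to D$ strongly. By the Neumann series, $y^\omega\to y$ in $L^2(-\tau_1,T)$ for every $T$.

By (6), $\|z(0)\|\le\|h\|$ and

$$
\big(1-\sup\|R\|^2\big)\|y^\omega\|^2_{L^2(t,t+1)}\le\|z(t)\|^2\le Ke^{-2\sigma t}\|h\|^2 .
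$$

Passing to the limit proves the lemma. ∎

**Theorem 3.**

*(i) Let the beam (1) satisfy (H) and $\gamma(L)\ne0$. The rates achieved by constant amplifiers $\xi_1,\xi_2>0$ are bounded above.*

*(ii) Assume (H) and let $\Xi=k(t)M(L)$. If $|r_j(k(t))|\ge\delta>0$ for some $j$ and all $t$, then every achieved rate satisfies $\sigma\le\tau_j^{-1}\log(1/\delta)$. In particular, a compact set of positive values of $k$ that yields every rate must contain $\bar c_1,\dots,\bar c_n$.*

*(iii) Let $B=0$, let $M_0,A_0$ be constant symmetric positive definite matrices, and let $\theta>0$ with $\theta\ne1$. Suppose that $(M,A)=(\theta M_0,\theta A_0)$ on $(0,\ell)$ and $(M,A)=(M_0,A_0)$ on $(\ell,L)$. For all but countably many $\ell\in(0,L)$, every rate achieved by any amplifier matrix $\Xi(t)$ satisfies*

$$
\sigma\le\frac{c_1}{2\ell}\log\frac{1+\theta}{|1-\theta|}.
$$

*Proof.* (i) For constant $R$, equation (20) has a nonzero solution proportional to $e^{\lambda t}$ whenever $\lambda$ is a zero of

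$$
\Delta_R(\lambda)=1+R_{11}e^{-\lambda\tau_1}+R_{22}e^{-\lambda\tau_2}+(\det R)\,e^{-\lambda(\tau_1+\tau_2)} .
$$

By Lemma 8, $\Delta_R$ has no zeros in $\operatorname{Re}\lambda>-\sigma$.

Suppose that the rates tend to infinity along a sequence of amplifiers. Pass to a subsequence with $R\to R_*$. By Hurwitz's theorem, $\Delta_{R_*}$ has no zeros in $\mathbb C$. By Hadamard's theorem, it is a single exponential. Since $\tau_1>\tau_2>0$, the diagonal entries and the determinant of $R_*$ must vanish. As $R_*$ is symmetric, $R_*=0$.

By (9), the diagonal matrices $\Xi$ then converge to $\Xi_*=(XX^\top)^{-1}$, evaluated at $L$. The definition of $X$ gives $A(L)=\Xi_*M(L)^{-1}\Xi_*$. This matrix is diagonal, which contradicts $\gamma(L)\ne0$.

(ii) Prescribe $w_j=1$ on $(-\tau_1,0)$. Then (20) gives $|y_j(t)|\ge\delta^{t/\tau_j}$, and Lemma 8 applies.

(iii) The two segments have the same modes and speeds, and solutions are given by characteristics. At $x=\ell$, each mode is reflected and transmitted without conversion into other modes. The reflection coefficient has modulus $\varrho=|1-\theta|/(1+\theta)$.

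Start with a pulse of mode $1$ in $(0,\ell)$ that meets the interface during $(0,\epsilon)$. Whatever $\Xi(t)$ is, every later wave meets the interface during a window

$$
(0,\epsilon)+2\ell a+2(L-\ell)b,
$$

where $a$ and $b$ are combinations of the numbers $1/c_j$ with nonnegative integer coefficients. Waves arriving from the right have $b>0$.

For $b>0$ and an integer $i$, the equation $\ell a+(L-\ell)b=i\ell/c_1$ has at most one solution $\ell$. Exclude these countably many values, and fix an integer $m$. Only finitely many windows begin before time $2m\ell/c_1$. So, for small $\epsilon$, no wave arrives from the right during the windows $(0,\epsilon)+2i\ell/c_1$ with $0\le i<m$.

The part of the pulse that stays in $(0,\ell)$ is therefore multiplied by $\pm\varrho$ at each of these $m$ reflections. Hence $\|U(2m\ell/c_1)\|\ge\varrho^m$ for every $m$, which gives the bound. ∎

## V. Conclusions & Future Work

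For a graded magnetizable piezoelectric beam satisfying (H), four fixed positive amplifier settings achieve every exponential rate, and also superexponential decay. For $n$ coupled waves, $n+2$ settings suffice. The $n$ settings that match the tip speeds absorb high frequencies, and they are necessary for gains of the form $k(t)M(L)$ with values in a fixed compact set. The two outer settings store and release signals, which removes the slow modes created by interior reflection.

Theorem 2 is an existence result for the lossless PDE model. The schedule depends on the beam, and its period and switching frequency are not estimated. Bounds for these quantities in terms of $\sigma$ are needed before the design can be compared with constant amplifiers under a dwell-time constraint or after discretization. We also do not know whether the period can be chosen independently of $\sigma$, or whether the result extends to systems with repeated wave speeds.
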